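# A Short Proof of the Measurement Bound for Spatially-Localized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In spatially-localized compressed sensing, $N$ sensors are split into $N_c$ clusters of equal size, each cluster applies an orthogonalized Gaussian matrix to its samples, and a uniformly random subset of the outputs is collected. The main theorem of Lee and Ortega states that $O(K\beta N_c\log^2 N)$ such measurements suffice for $\ell_1$ minimization to recover, with high probability, a given signal that is $K$-sparse in an orthonormal basis. Here $\beta$ is the maximum energy overlap between clusters and basis functions. Earlier arguments rest on an incoherent sampling theorem, proved with a dual certificate and concentration inequalities for random matrices. We give a short, self-contained proof that needs neither. It follows the minimum of one convex function over the error vectors that the measurements have not yet excluded. The proof covers every fixed sign pattern, gives explicit constants, and needs no separate bound on the entries of the basis.

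## I. INTRODUCTION

Compressed sensing (CS) allows a sensor network to report a sparse field through a few linear combinations of its samples. A combination of distant samples is expensive to form, so Lee et al. [1] proposed to form each one inside a single cluster. Lee and Ortega [2] then quantified the effect of this restriction on reconstruction. Their main result, Theorem 3.4 of [2], gives a sufficient number of measurements that is proportional to $\beta$, the largest energy that a basis function places in one cluster.

The argument in [2] bounds the coherence of the measurement system and then quotes the incoherent sampling theorem of Candès and Romberg [3], which extends the Fourier result of [4]. Nearly all of the difficulty lies in the quoted theorem. Its proof builds a dual certificate and uses Rudelson's lemma and Talagrand's concentration inequality. It also assumes that the signs of the signal are random.

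For a signal with given signs, the simplest earlier route known to us replaces [3] by the theorem of Candès and Plan [5], which adapts the golfing scheme of Gross [6]; see also [7], [8]. That proof derives four estimates from the scalar, vector and matrix Bernstein inequalities and establishes an inexact duality lemma. It then builds a certificate from batches of rows of different sizes, discarding batches that fail. Restricted isometry estimates for block-diagonal matrices [9] offer another approach, but they rely on chaining and carry more logarithmic factors.

Our key observation is that the possible reconstruction errors can be excluded directly, one measurement at a time. After scaling, every error lies in one of $K+1$ compact convex sets. Each measurement cuts such a set with a hyperplane and pushes up the minimum of a strongly convex potential over what remains. The potential is bounded, so the set is soon empty.

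This paper makes two contributions. First, we turn this observation into a short proof of the incoherent sampling theorem for real orthogonal matrices and arbitrary fixed signs. It uses Taylor's theorem, elementary convexity, and the Cauchy–Schwarz and Markov inequalities. The random choice of rows enters through a single conditional mean. Second, we add a standard coherence estimate, also proved here, and obtain the theorem of [2] at full strength. The order of the bound is not new. What we offer is the proof.

Several ingredients come from other work. Bounding the number of rounds of a procedure by tracking an entropy optimized over accumulating linear constraints is an established technique in online learning and boosting [10], [11]. The entropy-like part of our potential is the function used in [12]. In CS, the closest work in spirit is that of Burstein, Iosevich and Krause [13], [14], who use entropic descent to obtain guarantees that are uniform over all sparse signals, at the cost of an additional logarithmic factor. There the potential bounds the length of a description of each vector, and a union bound is taken over descriptions. Here the signal is fixed, and the potential bounds the number of measurements directly.

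Section II describes the model, Section III presents the results, and Section IV concludes. The Appendix contains the two supporting proofs in full.

## II. PROBLEM FORMULATION

We use the model of [2]. The signal is $x=\tilde\Psi a\in\mathbb R^N$, where $\tilde\Psi$ is the sparsifying basis and $a$ has $K\ge1$ non-zero entries. We write $h(j)$ for the $j$th entry of a vector $h$, $h_T$ for its restriction to an index set $T$, and $e_j$ for the $j$th coordinate vector. Logarithms are natural.

### A. Spatially-Localized Projections

Each of the $N_c$ clusters contains $n=N/N_c$ sensors. A fixed permutation matrix $P$ lists the sensors cluster by cluster. We set $\Psi=P\tilde\Psi$ and let $\Psi_i$ be the $n\times N$ block of $\Psi$ that belongs to cluster $i$. This cluster multiplies its samples by an $n\times n$ matrix $\Phi_i$, and a matrix $Q$ keeps $M\le N$ of the $N$ outputs. The measurements are therefore

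$$
y=QUa,\qquad U=\begin{bmatrix}\Phi_1\Psi_1\\ \vdots\\ \Phi_{N_c}\Psi_{N_c}\end{bmatrix}.
$$

We say that *recovery succeeds* if $a$ is the unique solution of

$$
\min_z\|z\|_1\quad\text{subject to}\quad QUz=QUa. \tag{1}
$$

In that case $x=\tilde\Psi a$ is reconstructed exactly.

### B. Maximum Energy Overlap

The vector $\Psi_ie_j$ is the part of the $j$th basis function seen by cluster $i$. The clustering enters the analysis only through $N_c$ and the largest energy of these parts.

*Definition 2.1 (Maximum energy overlap [2]):*

$$
\beta=\max_{i,j}\|\Psi_ie_j\|_2^2 .
$$

## III. THEORETICAL RESULT

### A. Definitions and Assumptions

We make three assumptions, all taken from [2]. First, $\tilde\Psi$ is orthogonal. Second, the blocks $\Phi_i$ are obtained by orthogonalizing independent matrices with i.i.d. centered Gaussian entries. Each block is then uniformly distributed on the orthogonal group, so each of its rows is uniform on the unit sphere of $\mathbb R^n$. Third, $Q$ selects a uniformly random set of $M$ rows, independently of the blocks. The first two assumptions make $U$ orthogonal. We do not need the further assumption of [2] that $\max_{i,j}|\tilde\Psi(i,j)|\le1/\sqrt{\log N}$.

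*Definition 3.1 (Mutual coherence [3]):* $\mu(U)=\max_{i,j}|U(i,j)|$.

### B. Main Result

We begin with the incoherent sampling theorem, in which only $Q$ is random.

**Theorem 3.2:** Let $U$ be any fixed real orthogonal $N\times N$ matrix, and let $a\in\mathbb R^N$ be any fixed vector with $K\geq 1$ non-zero entries. If $Q$ selects a uniformly random set of $M$ rows, then

$$
\Pr[\text{recovery fails}]\le16N^6\exp\left(-\frac{M}{8KN\mu^2(U)}\right). \tag{2}
$$

Thus $O(KN\mu^2(U)\log N)$ rows suffice, which is the order found in [3], [5]. The proof, given in Appendix A, is the new part of this paper.

We next bound the coherence of the clustered system.

**Proposition 3.3:** Under the assumptions of Section III-A, for every $\alpha>0$,

$$
\Pr[\mu(U)>\alpha]\le2N^2\exp\left(-\frac{N\alpha^2}{2\beta N_c}\right). \tag{3}
$$

This is an explicit form of the coherence bound in [2]. The derivation there treats the entries of the orthogonalized blocks as independent and approximately bounded. Appendix B instead uses the classical tail estimate for a uniform point on a sphere, which needs no such approximation.

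Together, these two statements give the main theorem.

**Theorem 3.4:** Under the assumptions of Section III-A, fix a signal $x=\tilde\Psi a$ with $K$ non-zero coefficients and a clustering with maximum energy overlap $\beta$. If $0<\delta<1$ and

$$
M\ge192\,K\beta N_c\log^2(2N/\delta), \tag{4}
$$

then (1) recovers $x$ exactly with probability at least $1-\delta$.

*Proof:* Put $\ell=\log(2N/\delta)$. By (3), the inequality $N\mu^2(U)\le4\beta N_c\ell$ fails with probability at most $2N^2e^{-2\ell}=\delta^2/2$. Condition on any $U$ for which it holds. Then (4) gives $M/(8KN\mu^2(U))\ge6\ell$. Since $Q$ is independent of $U$, (2) bounds the conditional probability of failure by $16N^6e^{-6\ell}=\delta^6/4$. Finally, $\delta^2/2+\delta^6/4\le\delta$. □

Taking $\delta=1/N$ shows that $M=O(K\beta N_c\log^2N)$ measurements suffice with probability at least $1-1/N$, which is Theorem 3.4 of [2]. If the right side of (4) exceeds $N$, one simply takes all $N$ measurements, and these determine $x$.

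Theorem 3.4 also holds if the Gaussian blocks are not orthogonalized. Success in (1) depends only on the row space of $QU$. With or without orthogonalization, any $m$ specified rows of a block span a uniformly distributed $m$-dimensional subspace of $\mathbb R^n$, independently across blocks. The row space therefore has the same distribution in both models.

## IV. CONCLUSION

We have given a self-contained proof that $O(K\beta N_c\log^2N)$ uniformly selected measurements from equal-sized clusters with orthogonalized Gaussian blocks recover, with high probability, a fixed signal that is $K$-sparse in an orthonormal basis. A scalar recursion for the minimum of a convex potential replaces the dual certificate and the matrix concentration estimates of earlier proofs. The clusters enter only through the coherence, so the same argument proves the fixed-signal sampling theorem for every real orthogonal matrix.

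## APPENDIX

### A. Proof of Theorem 3.2

Write $\mu=\mu(U)$. Let $T$ be the support of $a$, and let $s$ be its sign vector, which is zero outside $T$. We draw the selected rows $u_1,\dots,u_M$ of $U$ one at a time, uniformly and without replacement.

**1) The errors lie in $K+1$ convex sets.** For each $w\in W=\{s\}\cup\{e_j:j\in T\}$, define the non-empty compact convex set

$$
\mathcal H(w)=\{h\in\mathbb R^N:\ \langle w,h\rangle=1,\ \ \|h_T\|_\infty\le1,\ \ \|h_{T^c}\|_1\le1\}.
$$

Suppose that recovery fails. Then some $h\ne0$ orthogonal to $u_1,\dots,u_M$ satisfies $\|a-h\|_1\le\|a\|_1$. Since

$$
\|a-h\|_1\ge\langle s,a-h\rangle+\|h_{T^c}\|_1=\|a\|_1-\langle s,h\rangle+\|h_{T^c}\|_1,
$$

we obtain the usual cone condition $\|h_{T^c}\|_1\le\langle s,h\rangle$. Choose $w\in W$ to maximize $|\langle w,h\rangle|$. This maximum is at least $\|h_T\|_\infty$ and at least $\|h_{T^c}\|_1$. Hence it is positive, and $h/\langle w,h\rangle\in\mathcal H(w)$.

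It is therefore enough to fix $w$, set

$$
\mathcal H_t=\{h\in\mathcal H(w):\ \langle u_1,h\rangle=\dots=\langle u_t,h\rangle=0\},\qquad \mathcal H_0=\mathcal H(w),
$$

and bound $\Pr[\mathcal H_M\ne\emptyset]$.

**2) The potential.** Let $f(r)=\int_0^{|r|}\log(1+N\rho)\,d\rho$. This function is twice continuously differentiable, with $f''(r)=1/(|r|+1/N)$. For $|r|\le1$ it satisfies $0\le f(r)\le|r|\log(1+N)$. Define

$$
q(h)=K\|h_T\|_2^2,\qquad R(h)=q(h)+4\sum_{j\notin T}f(h(j)),\qquad L=4\log(1+N).
$$

For $h\in\mathcal H_0$ we have $1=\langle w,h\rangle\le\|h_T\|_1\le\sqrt{q(h)}$. Together with the two norm constraints, this gives

$$
1\le q(h)\le K^2,\qquad q(h)\le R(h)\le q(h)+L,\qquad \|h\|_1^2\le4q(h). \tag{5}
$$

Now let $h$ and $h+d$ lie in $\mathcal H_0$. By Taylor's theorem, there is a point $\xi\in\mathcal H_0$ on the segment between them such that

$$
\begin{aligned}
R(h+d)-R(h)-\langle\nabla R(h),d\rangle
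&=K\|d_T\|_2^2+2\sum_{j\notin T}\frac{d(j)^2}{|\xi(j)|+1/N}\\
&\ge\|d_T\|_1^2+\|d_{T^c}\|_1^2\ \ge\ \tfrac12\|d\|_1^2 .
\end{aligned}\tag{6}
$$

The first inequality is Cauchy–Schwarz applied to each of the two terms, using $\sum_{j\notin T}(|\xi(j)|+1/N)\le2$.

**3) Each row pushes up the minimum.** This step is deterministic. Whenever $\mathcal H_t\ne\emptyset$, let $v_t$ be the minimizer of $R$ on $\mathcal H_t$. It is unique by (6), and it depends only on $u_1,\dots,u_t$. Put $R_t=R(v_t)$ and $q_t=q(v_t)$, and for $t<M$ define

$$
X_{t+1}=\frac{\langle u_{t+1},v_t\rangle^2}{4\mu^2q_t},\qquad S_{t+1}=S_t+X_{t+1},\qquad S_0=0.
$$

Since $|\langle u_{t+1},v_t\rangle|\le\mu\|v_t\|_1$, (5) gives $0\le X_{t+1}\le1$.

Suppose that $\mathcal H_{t+1}\ne\emptyset$, and let $d=v_{t+1}-v_t$. The point $v_t$ minimizes $R$ on the convex set $\mathcal H_t$, which contains $v_{t+1}$, so $\langle\nabla R(v_t),d\rangle\ge0$. Also, $v_{t+1}$ is orthogonal to $u_{t+1}$, so $|\langle u_{t+1},v_t\rangle|=|\langle u_{t+1},d\rangle|\le\mu\|d\|_1$. Hence (6) yields

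$$
R_{t+1}\ge R_t+\frac{\langle u_{t+1},v_t\rangle^2}{2\mu^2}=R_t+2q_tX_{t+1}. \tag{7}
$$

This makes $R_t$ grow at least linearly in $S_t$ at first, and exponentially later. Precisely, we claim that whenever $\mathcal H_t\ne\emptyset$,

$$
R_t\ge S_t+2^{S_t-L}\qquad\text{and}\qquad q_t\ge2^{S_t-L}. \tag{8}
$$

The first inequality implies the second by (5): use $q_t\ge1$ if $S_t\le L$, and $q_t\ge R_t-L\ge R_t-S_t$ otherwise. The first holds for $t=0$, because $R_0\ge1$. If (8) holds for $t$ and $\mathcal H_{t+1}\neq\emptyset$, then $2q_t\ge1+2^{S_t-L}$, and (7) gives

$$
R_{t+1}\ge S_t+X_{t+1}+(1+X_{t+1})\,2^{S_t-L}\ge S_{t+1}+2^{S_{t+1}-L},
$$

since $1+X\ge2^X$ on $[0,1]$. This proves (8) by induction. As $q_M\le K^2$, we conclude that

$$
\mathcal H_M\ne\emptyset\quad\Longrightarrow\quad2^{S_M}\le K^22^L. \tag{9}
$$

**4) Averaging over the rows.** Condition on $u_1,\dots,u_t$, where $t<M$, and suppose that $\mathcal H_t\ne\emptyset$. The rows of $U$ form an orthonormal basis, and $v_t$ is orthogonal to the $t$ rows already drawn. All of its energy thus lies on the remaining $N-t$ rows, among which $u_{t+1}$ is uniform. Since $q_t\le K\|v_t\|_2^2$,

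$$
E[X_{t+1}\mid u_1,\dots,u_t]=\frac{\|v_t\|_2^2}{4\mu^2q_t\,(N-t)}\ge\frac1{4KN\mu^2}. \tag{10}
$$

Let $Z_t=2^{-S_t}$ if $\mathcal H_t\ne\emptyset$, and $Z_t=0$ otherwise. From (10) and the inequality $2^{-X}\le1-X/2$ on $[0,1]$,

$$
E[Z_{t+1}\mid u_1,\dots,u_t]\le\left(1-\frac1{8KN\mu^2}\right)Z_t.
$$

This also holds when $\mathcal H_t=\emptyset$, because both sides then vanish. As $Z_0=1$, we get $E[Z_M]\le e^{-M/(8KN\mu^2)}$. By (9) and Markov's inequality,

$$
\Pr[\mathcal H_M\ne\emptyset]\le\Pr\left[Z_M\ge K^{-2}2^{-L}\right]\le K^22^Le^{-M/(8KN\mu^2)}.
$$

Finally, we sum over the at most $K+1$ choices of $w$. Since $(K+1)K^2\le2N^3$ and $2^L=(1+N)^{4\log2}\le8N^3$, this gives (2). □

### B. Proof of Proposition 3.3

Each entry of $U$ has the form $\langle\theta,\psi\rangle$. Here $\theta$ is a row of some $\Phi_i$, so it is uniform on the unit sphere of $\mathbb R^n$, and $\psi=\Psi_ie_j$ is a fixed vector with $\|\psi\|_2^2\le\beta$.

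We use the standard comparison with a Gaussian vector. Realize $g\sim\mathcal N(0,I_n)$ as $g=\|g\|_2\,\theta$, with $\|g\|_2$ independent of $\theta$. For every integer $k\ge1$, Jensen's inequality gives $E\|g\|_2^{2k}\ge n^k$, and hence

$$
E\langle\theta,\psi\rangle^{2k}\le n^{-k}E\langle g,\psi\rangle^{2k}.
$$

Summing the power series of $\cosh$, we find for every $\tau>0$ that

$$
E\cosh(\tau\langle\theta,\psi\rangle)\le E\cosh\left(\tau\langle g,\psi\rangle/\sqrt n\right)\le e^{\tau^2\beta/(2n)}.
$$

Markov's inequality with $\tau=n\alpha/\beta$ now gives

$$
\Pr[|\langle\theta,\psi\rangle|>\alpha]\le2e^{-\tau\alpha+\tau^2\beta/(2n)}=2e^{-n\alpha^2/(2\beta)}.
$$

A union bound over the $N^2$ entries, with $n=N/N_c$, proves (3). □
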